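# Instance-Optimal Gain Functions for Multi-Relational Data Sampled from Finite Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

How much relational data does it take to justify an edge in a Bayesian network? We construct gain functions that need the least possible amount in every population, up to a constant factor. Individuals are sampled independently, with unknown probabilities of at most 1/2, from finite populations of unknown size. The benchmark is the best test that is valid in this model and is designed with full knowledge of the true relational structure. The constant depends only on the schema, the terms and the error probability.

We prove this guarantee in two settings. If no population is used by two variables, it holds for every hypothesis about database frequencies, including conditional independence. For arbitrary terms grounded by distinct individuals, it holds for every linear inequality, including the comparison of two fixed networks. It can fail for two linear equations once a population is used twice. We also show that the normalized BIC gain is inconsistent, and that penalties based on sample sizes can require the square of the optimal number of individuals. Our results concern sample size, not running time.

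**keywords:** Model Selection, Statistical-Relational Learning, Instance Optimality, Network Sampling

## Introduction

A model selection score weighs an improvement in fit against the amount of data that supports it. For relational data this amount is unclear. A database with $n$ users and $n$ movies has $n^2$ user-movie pairs, and these pairs are dependent. Schulte and Gholami (n.d.; 2017) proposed comparing structures through a *gain function*, with the number of groundings as the sample size. Their criterion was consistency, which asks only that the right decision be reached eventually.

We ask for the right decision as early as the data permit. This gives two requirements.

**Soundness** In every population, a redundant edge is accepted with probability at most $\delta$.

**Instance Optimality** If any valid test can establish the edge in the population at hand, then the gain function establishes it from a sample larger by a constant factor.

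The competing test may be tailored to the true population and may read every table. A gain function that meets both requirements therefore adapts to hubs, rare values, unequal sample sizes and dependence among groundings, without being told about any of them.

*Approach.* A database is *repaired* by reweighting its individuals slightly and inserting new ones of small total weight, so that the null hypothesis holds exactly. Our gain function accepts an edge when few subsamples can be repaired. If repairs are common, a smaller sample cannot be told apart from a sample of a repaired database, so no valid test is powerful. It then remains to show that samples from a null population can be repaired at a cost independent of their size.

*Contributions.* Let $s$ be the number of populations, $k$ the number of population variables, and $m$ the number of joint values of the terms. All results assume independent sampling of individuals from finite populations, with unknown probabilities of at most 1/2.

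1. If each population has at most one variable, every hypothesis about frequencies has a sound, instance-optimal gain function. The sample size overhead is $O((km+s)\ln(1/\delta))$ (Theorem 2). This yields a locally consistent gain function for edges.
2. For arbitrary terms grounded by distinct individuals, the same holds for every linear inequality, with overhead $2^{O(k)}s\ln(1/\delta)$ (Theorem 3). This covers self-relationships and confidence bounds for subgraph frequencies.
3. With two variables for one population, there is a pair of linear equations for which no finite overhead is possible (Theorem 4).
4. The normalized BIC gain can accept a redundant edge with probability tending to one. No penalty based only on sample sizes is both sound and instance-optimal (Proposition 1).

*Paper Organization.* After related work and notation, we define the repair gain. The analysis reduces its optimality to the existence of repairs, and then constructs them. We finish with explicit examples that prove the negative results.

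## Related Work

*Relational Model Selection.* Schulte (2011) defined the frequency log-likelihood, building on the random selection semantics of Halpern (1990). Schulte and Gholami adapted local consistency (Chickering and Meek 2002) to gain functions. Jensen and Neville (2002) observed that linkage and autocorrelation reduce the effective sample size. Our counterexample to the normalized gain is an extreme case of their effect. Kuželka et al. (2018) bound the estimation error of relational frequencies in the worst case.

*Network Sampling and Arrays.* Sampling individuals and observing the relationships among them is a classical design (Frank 1977). For a known sampling rate, Klusowski and Wu (2018) give minimax rates for motif counts, and Bhattacharya, Das, and Mukherjee (2022) characterize asymptotic normality. For exchangeable arrays, Menzel (2021), Chiang, Matsushita, and Otsu (2021), and Le Minh (2026) develop asymptotic inference that accommodates degeneracy. The last of these characterizes uniform Gaussian inference under moment and compactness conditions. We know of no earlier relational test that is compared, at finite sample sizes, with every valid test in every population.

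*Instance Optimality.* The notion is due to Fagin, Lotem, and Naor (2003). Our benchmark is a form of competitive testing (Acharya et al. 2011). Measuring difficulty by Hellinger distance follows Donoho and Liu (1991).

*Tools.* Amplifying a constant-probability guarantee over subsamples is the idea behind the HulC (Kuchibhotla, Balakrishnan, and Wasserman 2024). Lemma 1 is a form of Shearer's inequality (Chung et al. 1986). Lemma 3 uses empirical likelihood duality (Owen 2001), with mass on unseen points as in Honda and Takemura (2010), and a volume argument in the style of Blum and Kalai (1999). Lemma 4 is a polynomial relative of the inequality of Feige (2006). Its first step is the global hypercontractivity argument of Keevash et al. (2019). We prove all four lemmas in the forms we need.

## Background and Notation

### Relational Data

A schema has $s$ populations and finitely many typed functors, each with finitely many values. A **database** $\mathcal D$ lists finitely many individuals of each type and the value of every functor on them. We write $n_t$ for its number of individuals of type $t$. Databases that differ only by renaming are identified.

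A **world** $W$ is a finite database with populations $\Omega_1,\dots,\Omega_s$ and a weight $w(a)\ge0$ for each individual. Its **sizes** are $N_t=\sum_{a\in\Omega_t}w(a)$. The world $\gamma W$ has all weights multiplied by $\gamma$. A database is also regarded as a world with unit weights.

A world is **admissible** if all sizes are positive and all weights are at most 1/2. A **sample** includes each individual $a$ independently with probability $w(a)$, and records all functor values on the included individuals. Its law is $P_W$. Thus $N_t$ is an expected sample size. The learner sees neither the weights nor the numbers $|\Omega_t|$.

The **subsample** $\mathcal D_\gamma$ keeps each individual of $\mathcal D$ independently with probability $\gamma$. If $\mathcal D\sim P_W$, then $\mathcal D_\gamma\sim P_{\gamma W}$.

### First-Order Bayesian Networks

The nodes of a network are terms, such as $Rating(\mathbb A,\mathbb B)$, whose arguments are population variables. Fix a list $\boldsymbol X$ of terms with $k\ge1$ population variables and $m$ joint values. The list is **simple** if no two of its variables range over the same population. For example, attributes of a user and a movie, together with relationships between the two, form a simple list.

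A **grounding** $\boldsymbol a$ assigns distinct individuals of the right types to the variables. The **frequency** of a world is the distribution

$$p_W(\boldsymbol x)\ \propto\sum_{\boldsymbol a:\ \boldsymbol X(\boldsymbol a)=\boldsymbol x}\ \prod_{a\in\boldsymbol a}w(a). \tag{1}$$

It is defined when some grounding has positive weight. It is unchanged when the weights of one population are rescaled. With equal weights it is the usual proportion of groundings.

Schulte and Gholami also count groundings that repeat an individual. For simple lists the two conventions coincide.

A **hypothesis** $H$ is any set of distributions for $\boldsymbol X$. A world **satisfies** $H$ if $p_W$ is defined and belongs to $H$. For a proposed edge $X_+\to X_i$, the list consists of $X_i$, $X_+$ and the current parents $\mathbf{Pa}_i$. The hypothesis that the edge is redundant is

$$X_i\perp X_+\mid\mathbf{Pa}_i. \tag{2}$$

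### Divergences

We use natural logarithms and write $\mathrm{He}^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. This quantity is subadditive over independent coordinates. We use the standard bounds $\mathrm{TV}^2\le\mathrm{He}^2\le\mathrm{KL}$ and $\mathrm{TV}^2\le\mathrm{KL}/2$. For a sample $\mathcal D$ and any function $z\ge0$ on individuals, independence gives

$$\mathbb E\prod_{a\in\mathcal D}z(a)\le\exp\sum_a w(a)\,(z(a)-1). \tag{3}$$

## Relational Model Comparison

### The Benchmark

**Definition 1** *A hypothesis $H$ is **refutable** at an admissible world $W$ if some possibly randomized test has the following two properties.*

1. *It rejects with probability at least 2/3 under $P_W$.*
2. *It rejects with probability at most 1/3 in every admissible world that satisfies $H$ and has the same sizes as $W$.*

The test may depend on $W$ and may use functors outside $\boldsymbol X$.

A gain function $\Delta(\mathcal D)$ rejects $H$ when it is positive. For hypothesis (2), this means adding the edge. Throughout, $0<\delta\le1/3$.

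**Definition 2** *A gain function is **instance-optimal** for $H$, with error $\delta$ and overhead $L$, if the following hold for every admissible $W$.*

1. *If $W$ satisfies $H$, then $P_W(\Delta<0)\ge1-\delta$.*
2. *If $H$ is refutable at $W/L'$ for some $L'\ge L$, then $P_W(\Delta>0)\ge1-\delta$.*

### The Repair Gain

A **repair** of $\mathcal D$ is a world $W'$ that satisfies $H$ and contains $\mathcal D$ with its functor values unchanged. Its **cost** is

$$\|\sqrt{w'}-1_{\mathcal D}\|_2^2=\sum_{a\in\mathcal D}\big(\sqrt{w'(a)}-1\big)^2+\sum_{a\notin\mathcal D}w'(a).$$

**Definition 3** *Let $0<c\le1$. A set $\mathcal A$ of databases is an **$(r,c)$-repair family** for $H$ if every member has a repair of cost at most $r$, and $P_W(\mathcal A)\ge c$ for every admissible $W$ that satisfies $H$. Its **repair gain** is*

$$\Delta(\mathcal D)=\frac c2-\Pr(\mathcal D_\gamma\in\mathcal A\mid\mathcal D),\qquad \gamma=\frac{c}{24\ln(1/\delta)}. \tag{4}$$

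## Optimality Analysis

### From Repairs to Optimality

**Theorem 1** *Let $\mathcal A$ be an $(r,c)$-repair family for $H$, and put $\rho=8r+16s/c$. The repair gain is instance-optimal with error $\delta$ and overhead*

$$L=100\rho/\gamma=2400\,(\rho/c)\ln(1/\delta).$$

The first lemma says that subsampling removes most of the effect of conditioning.

**Lemma 1** *Let $E$ be an event with $P_W(E)>0$. Let $Q$ be the law of $\mathcal D_\gamma$ when $\mathcal D\sim P_W$ is conditioned on $E$. Then $\mathrm{KL}(Q\|P_{\gamma W})\le\gamma\ln(1/P_W(E))$.*

*Proof.* Let $P$ be the product law of the inclusion indicators $\xi$, and let $P^E$ be this law conditioned on $E$. Order the individuals. The chain rule gives $\ln(1/P_W(E))=\mathrm{KL}(P^E\|P)=\sum_i\kappa_i$, where $\kappa_i$ is the expected divergence of coordinate $i$ given all earlier coordinates.

Since $P$ is a product law, convexity shows that conditioning on fewer coordinates cannot increase this term. The marginals on any set $S$ therefore satisfy $\mathrm{KL}(P^E_S\|P_S)\le\sum_{i\in S}\kappa_i$.

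Let $S$ contain each individual independently with probability $\gamma$. The subsample is a function of $(S,\xi_S)$. Averaging over $S$ and applying data processing gives the claim. ∎

**Lemma 2** *In the setting of Theorem 1, let $W$ be admissible and let $\eta\le1/(100\rho)$. If $H$ is refutable at $\eta W$, then $P_W(\mathcal A)\le c/4$.*

*Proof.* Suppose $P_W(\mathcal A)>c/4$. Put $V=\sum_t(\sqrt{n_t}-\sqrt{N_t})^2$. Then $\mathbb EV\le\sum_t\mathrm{Var}(n_t)/N_t\le s$. By Markov's inequality, the event $E=\mathcal A\cap\{V\le8s/c\}$ has probability at least $c/8$.

For each $\mathcal D\in E$, choose a repair $W'$ of cost at most $r$. By the triangle inequality in each population, its sizes satisfy $\sum_t(\sqrt{N_t'}-\sqrt{n_t})^2\le r$. Rescale each population to size $N_t$, and call the result $W''$. A population with $N'_t=0$ has no variable, and we give it one arbitrary new individual of weight $N_t$.

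The world $W''$ still satisfies $H$. Rescaling moves $\sqrt{w'}$ by at most $\sqrt r+\sqrt V$, so

$$\|\sqrt{w''}-1_{\mathcal D}\|_2^2\le(2\sqrt r+\sqrt V)^2\le\rho .$$

As $\rho\ge16$, every weight is at most $(1+\sqrt\rho)^2\le2\rho$. Hence $\eta W''$ is admissible and has the same sizes as $\eta W$. The refuting test rejects its samples with probability at most 1/3.

Now $\mathcal D_\eta$ is a sample from the same structure, with weights $\eta1_{\mathcal D}$ in place of $\eta w''$. Bernoulli laws with means $x,y\le1/2$ have $\mathrm{He}^2\le2(\sqrt x-\sqrt y)^2$. The two samples are therefore within total variation $\sqrt{2\eta\rho}<0.15$.

Let $Q$ be the law of $\mathcal D_\eta$ given $E$. Averaging over $\mathcal D\in E$ shows that the test rejects under $Q$ with probability at most $1/3+0.15$. By Lemma 1 and $\ln(8/c)\le\rho/2$,

$$\mathrm{TV}(Q,P_{\eta W})\le\sqrt{\eta\ln(8/c)/2}\le0.05 .$$

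So the test rejects under $P_{\eta W}$ with probability less than 2/3, a contradiction. ∎

*Proof of Theorem 1.* We bound the probability of an error event $E$, which we may assume is positive. Let $Q$ be the law of $\mathcal D_\gamma$ given $E$.

If $W$ satisfies $H$, take $E=\{\Delta\ge0\}$. Then $Q(\mathcal A)\le c/2$, while $P_{\gamma W}(\mathcal A)\ge c$.

If $H$ is refutable at $W/L'$, take $E=\{\Delta\le0\}$. Then $Q(\mathcal A)\ge c/2$. Lemma 2, applied to $\gamma W$ with $\eta=1/(\gamma L')$, gives $P_{\gamma W}(\mathcal A)\le c/4$.

In both cases Lemma 1 yields

$$\gamma\ln\frac1{P_W(E)}\ge\Big(\sqrt{Q(\mathcal A)}-\sqrt{P_{\gamma W}(\mathcal A)}\Big)^2\ge\frac c{24}.$$

Thus $P_W(E)\le\delta$. ∎

*Better-informed competitors.* The null worlds used against the competitor have weights at most $2\rho\eta=L/(50L')$. A competitor who may assume that all sampling probabilities are at most $\phi\le1/2$ is therefore matched with overhead $L/\phi$. We claim no constant overhead against a competitor who may assume infinite populations.

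### Arbitrary Hypotheses for Simple Lists

**Theorem 2** *Let the list of terms be simple, and let $H$ be any hypothesis. The databases with a repair of cost at most $12km$ form a $(12km,1/2)$-repair family. Its repair gain is instance-optimal with error $\delta$ and overhead $O((km+s)\ln(1/\delta))$.*

We first show how to restore a vector of means exactly within one population.

**Lemma 3** *Let $\Omega$ be a finite nonempty set with weights in $(0,1/2]$. Let $y:\Omega\to\mathbb R^d$ satisfy $\sum_aw(a)y(a)=0$. For each sample $\mathcal D$ there are nonnegative weights $u$ on $\mathcal D$ and $\beta$ on $\Omega$, not all zero, such that*

$$\sum_{\mathcal D}u\,y+\sum_\Omega\beta\,y=0\qquad\text{and}\qquad\mathbb E\Big[\sum_{\mathcal D}(\sqrt u-1)^2+\sum_\Omega\beta\Big]\le6d+1 .$$

*Proof.* Put $\mu=w/\sum w$. If $y=0$, take $u=1$ and $\beta=\mu$. Otherwise, pass to the span of the vectors $y(a)$, so that they span $\mathbb R^d$. The polytope

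$$K=\{\lambda:1+\lambda\cdot y(a)\ge0\text{ for all }a\in\Omega\}$$

has $0$ in its interior. It is bounded because $\sum wy=0$ and $w>0$. Let $\hat\lambda$ maximize $\Pi(\lambda)=\prod_{a\in\mathcal D}(1+\lambda\cdot y(a))$ on $K$, and put $\Lambda=\ln\Pi(\hat\lambda)\ge0$.

*Step 1: the weights.* Write $\hat z=1+\hat\lambda\cdot y$, and set $u=1/\hat z$ on $\mathcal D$. The optimality conditions for $\ln\Pi$ give multipliers $\beta\ge0$ with $\beta\hat z=0$ and $\sum uy+\sum\beta y=0$. Consequently

$$\sum u+\sum\beta=\sum u\hat z+\sum\beta\hat z=|\mathcal D|.$$

It follows that

$$\sum_{\mathcal D}(\sqrt u-1)^2+\sum_\Omega\beta=2\sum_{\mathcal D}(1-\sqrt u)\le-\sum_{\mathcal D}\ln u=\Lambda .$$

Adding $\mu$ to $\beta$ preserves the equation, makes the total weight positive, and costs 1. It remains to show $\mathbb E\Lambda\le6d$.

*Step 2: two moments.* Fix $\lambda\in K$. Put $z=1+\lambda\cdot y$ and $\psi(\lambda)=\sum w(\sqrt z-1)^2$. Since $\sum w(z-1)=0$, inequality (3) gives

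$$\mathbb E\,\Pi(\lambda)^{1/2}\le e^{-\psi(\lambda)/2}.$$

For $v=(1+z)/2$, concavity of the fourth root gives $v^{-1/4}-1\le(v^{-1}-1)/4$. Therefore

$$v^{-1/4}-1+\frac{v-1}4\le\frac{(v-1)^2}{4v}=\frac{(z-1)^2}{8(1+z)}\le\frac{(\sqrt z-1)^2}4 .$$

Since $\sum w(v-1)=0$, inequality (3) now gives $\mathbb E\,\Pi(\lambda/2)^{-1/4}\le e^{\psi(\lambda)/4}$.

*Step 3: integration.* Put $Z=\int_Ke^{-\psi/2}$ and

$$U_1=\frac1Z\int_K\Pi(\lambda)^{1/2}\,d\lambda,\qquad U_2=\frac1Z\int_Ke^{-\psi(\lambda)}\,\Pi(\lambda/2)^{-1/4}\,d\lambda .$$

By Step 2, both have expectation at most 1.

The map $\lambda\mapsto\hat\lambda/2+\lambda/4$ sends $K$ into $K$. The arithmetic-geometric mean inequality gives $\Pi(\hat\lambda/2+\lambda/4)^2\ge\Pi(\hat\lambda)\Pi(\lambda/2)$. A change of variables and then Cauchy–Schwarz yield

$$ZU_1\ge4^{-d}e^{\Lambda/4}\int_K\Pi(\lambda/2)^{1/4}\,d\lambda\ge4^{-d}e^{\Lambda/4}\,Z/U_2 .$$

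So $\Lambda\le4d\ln4+4\ln U_1+4\ln U_2$. Jensen's inequality gives $\mathbb E\Lambda\le4d\ln4\le6d$. ∎

*Proof of Theorem 2.* Let $W$ be admissible with $p=p_W\in H$, and delete individuals of weight zero. Number the populations that have a variable $1,\dots,k$, and let $\mu_t=w/N_t$ on $\Omega_t$.

For distributions $\nu_t$ on $\Omega_t$, let $\Phi(\nu_1,\dots,\nu_k)$ be the law of $\boldsymbol X$ when the variables are drawn independently from them. The map $\Phi$ is affine in each argument. Because the list is simple, $\Phi(\mu_1,\dots,\mu_k)=p$.

We replace the $\mu_t$ one at a time, keeping the value $p$. Suppose that $\nu_1,\dots,\nu_{t-1}$ depend only on the samples from the first $t-1$ populations, and that $\Phi(\nu_1,\dots,\nu_{t-1},\mu_t,\dots,\mu_k)=p$. Writing $e_a$ for the point mass at $a\in\Omega_t$, define

$$y(a)=\Phi(\nu_1,\dots,\nu_{t-1},e_a,\mu_{t+1},\dots,\mu_k)-p .$$

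Then $\sum wy=0$, and the values of $y$ lie in a subspace of dimension $m-1$. The sample from population $t$ is independent of $y$, so Lemma 3 applies conditionally on the earlier samples. Let $\nu_t$ be proportional to $u+\beta$, where $u=0$ off the sample. The value $p$ is preserved, at expected cost at most $6m$.

After $k$ steps, build a world as follows. Population $t\le k$ consists of its sampled individuals, with weights $u$, and a new copy of $\Omega_t$, with weights $\beta$. Every other population consists of its sampled individuals with unit weights. Evaluate each functor by replacing copies with their originals in $W$.

This world contains $\mathcal D$ and has frequency exactly $p$, so it is a repair. Its expected cost is at most $6km$. Markov's inequality and Theorem 1 complete the proof. ∎

For hypothesis (2), membership in this repair family is decidable. Carathéodory's theorem, applied to one population at a time, reduces the new individuals to at most $m$ per population without changing cost or frequency. What remains is a finite list of systems of polynomial equations and inequalities in the square roots of the weights.

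**Corollary 1** *Consider an edge whose list of terms is simple. Use the gain of Theorem 2 for hypothesis (2), with $\delta=2^{-j}$ and $j=\lceil\log_2(3+\min_tn_t)\rceil$. Take admissible worlds with a common frequency $p$ and $\min_tN_t\to\infty$. With probability tending to one, the gain is negative if $p$ satisfies (2) and positive otherwise.*

*Proof.* With probability tending to one, $j$ takes one of three deterministic values, each equal to $\log_2\min_tN_t+O(1)$. By a union bound we may treat it as fixed. Then $\delta\to0$, which settles the independent case. Also $L=O(\ln\min_tN_t)$.

A dependent $p$ has positive distance from the closed set defined by (2). In any admissible world $W$, the sample count of $\boldsymbol x$ divided by $\prod_{t\le k}N_t$ has mean $p_W(\boldsymbol x)$. Inclusion indicators of groundings have nonnegative covariances. The variance is therefore at most that of $\prod_{t\le k}(n_t/N_t)$, which is at most $\prod_{t\le k}(1+1/N_t)-1$.

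By Chebyshev's inequality, (2) is refutable once all sizes exceed a constant depending on $p$. This eventually holds at $W/L$. ∎

**Corollary 2** *Let a simple list have $v$ terms with at most $b$ values each. Let $W$ be admissible, with $p_W$ faithful to a DAG of maximum degree $q$. There is*

$$L=O\big(s\,b^{q+2}\,((q+2)\ln v+\ln(1/\delta))\big)$$

*with the following property. Suppose every false pairwise independence statement with at most $q$ conditioning terms is refutable at $W/L$. Then the PC algorithm, using repair gains with error $\delta/v^{q+2}$, recovers the Markov equivalence class with probability at least $1-\delta$.*

*Proof.* Given correct answers about a faithful distribution, PC returns the equivalence class and conditions on at most $q$ nodes (Spirtes, Glymour, and Scheines 2000). There are at most $v^{q+2}$ such statements. Apply Theorem 2 and a union bound. ∎

### Linear Comparisons for Arbitrary Lists

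We now allow terms such as $Friend(\mathbb A,\mathbb A')$. For a real function $h$, put $\theta(W)=\sum_{\boldsymbol x}h(\boldsymbol x)p_W(\boldsymbol x)$.

If $B_0$ and $B_1$ are fixed networks with positive parameters and $h=\ln P_{B_1}-\ln P_{B_0}$, then $\theta$ is the difference of their frequency log-likelihoods. If $h$ is an indicator, then $\theta$ is the frequency of a pattern.

**Theorem 3** *Take any list of terms, grounded by distinct individuals, and let $H$ be the hypothesis $\theta\le\theta_0$. Let $\mathcal A$ consist of the databases that can be made to satisfy $H$ by inserting at most $k$ individuals, all weights being 1. Then $\mathcal A$ is a $(k,2^{-13k-6})$-repair family. Its repair gain is instance-optimal with error $\delta$ and overhead $2^{O(k)}s\ln(1/\delta)$.*

This rule has a direct description. For each subsample, compute the smallest value of $\theta$ obtainable by at most $k$ insertions. The gain is positive exactly when the lower $c/2$-quantile of these values exceeds $\theta_0$.

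That quantile does not depend on $\theta_0$, so it is a lower confidence bound for $\theta(W)$. For any $\theta_0$ that a valid test can exclude at $W/L$, the bound exceeds $\theta_0$ with probability at least $1-\delta$. Replacing $h$ by $-h$ gives an upper bound. Since the repairs have equal weights, the competitor may even assume uniform sampling within each population.

For a binary vector $\xi$, write $\xi^{S\to x}$ for the result of setting the coordinates in $S$ to $x$.

**Lemma 4** *Let $\xi$ have finitely many independent Bernoulli coordinates with means in $(0,1/2]$. Let $F$ be a nonzero multilinear polynomial of degree at most $k$ with $\mathbb EF\le0$. Then some set $S$ with $|S|\le k$ satisfies*

$$\Pr\big(F(\xi^{S\to1})<0\big)\ge2^{-13k-6}.$$

*Proof.* Put $z_i=\xi_i-\mathbb E\xi_i$ and $\sigma_i^2=\mathbb Ez_i^2$. Write $z_J$ and $\sigma_J$ for the products over $J$. Every function has an orthogonal expansion $g=\sum_Jg_Jz_J$. Define

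$$\partial_Sg=\sum_{J\supseteq S}g_Jz_{J\setminus S},\qquad\|g\|_*=\max_{|S|\le k}\|\partial_Sg\|_2 .$$

The function $\partial_Sg$ is also the alternating sum of the restrictions $g(\xi^{S\to x})$. Deleting the terms of degree above $k$ does not increase $\|g\|_*$.

*Step 1: fourth moments.* We show that $\mathbb Eg^4\le19^k\|g\|_*^4$ when $g$ has degree at most $k$. Let the $z_i'$ be independent and uniform on $\pm\sqrt{4/3}\,\sigma_i$. Since $|z_i|\le1$ and $4|a||b|^3\le2a^2b^2+2b^4$,

$$\mathbb E(a+bz_i)^4\le a^4+8a^2b^2\sigma_i^2+3b^4\sigma_i^2\le\mathbb E(a+bz_i')^4+3\sigma_i^2b^4 .$$

Applying this to one coordinate at a time gives

$$\mathbb Eg^4\le\sum_S3^{|S|}\sigma_S^2\,\mathbb E\big[(\partial_Sg)(z')^4\big].$$

The inequality of Bonami (1970) states that $\mathbb Ef^4\le9^j(\mathbb Ef^2)^2$ for a polynomial $f$ of degree at most $j$ in independent uniform signs. It bounds the last expectation by $16^{k-|S|}\|\partial_Sg\|_2^4$. Hence

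$$\mathbb Eg^4\le\|g\|_*^2\sum_Jg_J^2\sigma_J^2\sum_{S\subseteq J}3^{|S|}16^{k-|S|}\le19^k\|g\|_*^4 .$$

*Step 2: truncation.* Let $M=\sup\{|\mathbb E[Fg]|:\|g\|_*\le1\}$. This is finite, and it suffices to take $g$ of degree at most $k$. For such $g$, every $\partial_Jg$ also has $\|\partial_Jg\|_*\le1$.

Multilinear expansion about $\xi$ gives $|g(\xi^{S\to x})|\le\sum_{J\subseteq S}|\partial_Jg(\xi)|$. By Step 1, each restriction with $|S|\le k$ has $L^4$ norm at most $2^k19^{k/4}$.

Put $\tau=2\cdot35^k$ and $g'=g\,1_{|g|>\tau}$. Each such restriction of $g'$ has $L^2$ norm at most $4^k19^{k/2}/\tau$. Summing at most $2^k$ restrictions gives

$$\|g'\|_*\le8^k19^{k/2}/\tau\le1/2 .$$

Since $|g-g'|\le\tau$, we obtain $M\le\tau\,\mathbb E|F|+M/2$. Thus $M\le4\cdot35^k\,\mathbb E|F|$.

*Step 3: the negative set.* Let $I=1_{F<0}$. From $\mathbb EF\le0$,

$$0<\mathbb E|F|\le2\,|\mathbb E[FI]|\le2M\|I\|_* .$$

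Therefore $\|I\|_*\ge35^{-k}/8$.

Let $\epsilon$ be the largest value of $\Pr(F(\xi^{S\to1})<0)$ over $|S|\le k$. Each coordinate is zero with probability at least 1/2. So a restriction of $I$ on at most $k$ coordinates, $j$ of them set to zero, has mean at most $2^j\epsilon$. Summing the $L^2$ norms of the restrictions gives $\|I\|_*\le(1+\sqrt2)^k\sqrt\epsilon$. The claim follows because $35^2(1+\sqrt2)^2<2^{13}$. ∎

*Proof of Theorem 3.* At most $k$ insertions cost at most $k$. Let $W$ be admissible and satisfy $H$, and delete individuals of weight zero. Define

$$F(\xi)=\sum_{\boldsymbol a}\big(h(\boldsymbol X(\boldsymbol a))-\theta_0\big)\prod_{a\in\boldsymbol a}\xi_a .$$

Groundings use distinct individuals, so $F$ is multilinear and $\mathbb EF\le0$ by (1).

If $F$ is identically zero, inserting the missing individuals of any one grounding repairs every sample. Otherwise take the set $S$ from Lemma 4. Whenever $F(\xi^{S\to1})<0$, inserting the missing members of $S$ gives a database that has a grounding and has $\theta<\theta_0$. So $P_W(\mathcal A)\ge2^{-13k-6}$, and Theorem 1 applies. ∎

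## Evaluation on Explicit Worlds

Both negative results use the following **row worlds**. Let $n\to\infty$, $n\le N\le n^2$ and $\ell=\lceil3\log_2n\rceil$.

- Population $\Omega_B=\{0,1\}^\ell$ has equal weights with sum $N$.
- A *row* is a vector of signs $(X,(R_b)_{b\in\Omega_B})$. Given a distribution $\mu$ on rows, population $\Omega_A$ has $n^5$ copies of each row, each of weight $N\mu(\text{row})/n^5$.
- The functors $X(a)$ and $R(a,b)$ read the coordinates of the row.

Here $\sum_{a\in\Omega_A}w(a)^2\le1/n$. Couple each Bernoulli indicator with a Poisson variable of the same mean (Le Cam 1960). Up to total variation $1/n$, the sampled rows are then a Poisson$(N)$ number of independent draws from $\mu$. We use this description below.

### Penalized Likelihood Gains

Consider adding the edge $R(\mathbb A,\mathbb B)\to X(\mathbb A)$ to the empty graph. The increase $\hat I$ in frequency log-likelihood is the mutual information of the two terms in the database.

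**Proposition 1**

1. *There are admissible worlds with a common frequency and growing sizes in which this edge is redundant, but its normalized BIC gain is positive with probability tending to one.*
2. *For large $n$, there are worlds $W_n$ with both sizes $n$ at which independence is refutable, and for which the following holds. Suppose a rule adds the edge when $\hat I>\mathrm{pen}(n_A,n_B)$, and does so with probability at most 1/3 whenever the edge is redundant. If $n\le N=o(n^2)$, it adds the edge at $(N/n)W_n$ with probability at most $1/3+o(1)$.*

*Proof.* (1) Let $X$ and $Y$ be independent uniform signs, and let $R_b=Y$ for all $b$. Then $\hat I$ is the empirical mutual information of $n_A$ independent pairs, so $2n_A\hat I$ converges in law to $\chi_1^2$. The normalized BIC penalty is $\ln(n_An_B)/(2n_An_B)=o_P(1/N)$.

(2) Let $X$ be uniform. Given $X$, let the $R_b$ be independent with mean $\epsilon X$, where $\epsilon=C/n$. For $x=\pm1$, let $Z$ be the matrix $R-\epsilon x$ on the sampled rows with $X=x$ and the sampled columns. Second moments show that

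$$|\mathbf 1^\top Z\mathbf 1|,\quad\|Z\mathbf 1\|_2,\quad\|Z^\top\mathbf 1\|_2,\quad\|Z\|_F$$

are all $O_P(N)$, uniformly in $\epsilon$.

A world extending the sample at cost at most 144 has weights $1+u$ on the sample, with $\|u\|_2=O(1)$, and has new weight $O(1)$. Simultaneously in all such worlds, the mean of $R$ given $X=x$ is therefore

$$\epsilon x+O_P(1/N). \tag{5}$$

For $N=n$ and a large constant $C$, with probability at least 2/3 none of these worlds satisfies independence. Under independence, the proof of Theorem 2 gives a repair of expected cost at most $6km=48$. So the test that rejects when no repair of cost at most 144 exists refutes independence.

For $N=o(n^2)$, equation (5) gives $\hat I=O_P(n^{-2})$. Choose $\tau$ with $n^{-2}\ll\tau\ll1/N$. In the worlds of part (1), $\hat I>\tau$ with probability tending to one. The rule must therefore have $\Pr(\mathrm{pen}<\tau)\le1/3+o(1)$. The sample sizes have the same law in both constructions, up to $o(1)$. At $(N/n)W_n$ we have $\hat I<\tau$ with probability tending to one, which proves the claim. ∎

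The calculation in part (1) also applies to sampling with replacement from a fixed world with four rows. The database frequencies converge there, as Schulte and Gholami assume. Thus the consistency assertion of their Theorem 1 does not hold under that assumption alone.

### Limits for Repeated Populations

**Theorem 4** *There is a schema with three populations in which none of the following hypotheses has an instance-optimal gain function, for any finite overhead and any $\delta\le1/3$. Expectations refer to the frequency.*

1. *With distinct individuals as in (1): the two equations $\mathbb EX(\mathbb A)=0$ and $\mathbb E[R(\mathbb A,\mathbb B)R(\mathbb A',\mathbb B)]=\mathbb E[X(\mathbb A)X(\mathbb A')]$.*
2. *With repeated individuals allowed in (1): the independence $R(\mathbb A,\mathbb B)\perp R(\mathbb A',\mathbb B)$.*
3. *With repeated individuals allowed in (1): the inequality $\mathbb E[R(\mathbb A,\mathbb B)R(\mathbb A',\mathbb B)]\le0$.*

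*Proof.* Add a population $\Omega_C$ to the row worlds. It has $n^3$ copies of each index $1,\dots,\ell$, with equal weights summing to $N$. A functor $Leq(c,c')$ compares indices, and $Bit(b,c)$ gives the corresponding bit of $b$.

For $\chi:\{0,1\}^\ell\to\{\pm1\}$, let $W_\chi$ have independent row coordinates, with $X$ uniform and $\mathbb ER_b=\epsilon\chi(b)$, where $\epsilon=100/n$. Let $W_0$ be the same world with $\epsilon=0$. It satisfies all three hypotheses. Call $\chi$ *balanced* if its mean lies in $[-1/2,1/2]$. All but a vanishing fraction of the functions $\chi$ are balanced.

*Step 1: null worlds have almost constant column means.* Take an admissible null world with all sizes $n$, and let $\mu,\nu$ be its normalized weights on $\Omega_A,\Omega_B$. Put $f(b)=\sum_a\mu(a)R(a,b)$.

In cases 2 and 3, $f$ has variance zero under $\nu$. In case 1, put $\kappa=\sum\mu^2\le1/(2n)$. The first equation says $\sum\mu(1-\mu)X=0$, so $|\sum\mu X|\le\kappa$. The second says $\sum\nu f^2-\kappa=(\sum\mu X)^2-\kappa$. In every case, some constant $f_0$ satisfies

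$$\sum_bw(b)\,|f(b)-f_0|\le1. \tag{6}$$

*Step 2: a tailored test at size $n$.* Fix a balanced $\chi$. The test does not reject unless $n_B\ge n/2$, $Leq$ is a total preorder with $\ell$ classes, and each $Bit(b,\cdot)$ is constant on these classes. When these conditions hold, each sampled $b$ has an address in $\{0,1\}^\ell$, and hence a sign $\chi_b$. Let $\bar\chi$ be the sample mean of these signs, and put

$$y(a)=\frac1{n_B}\sum_{b\in\mathcal D}(\chi_b-\bar\chi)R(a,b)\in[-1,1].$$

The test rejects if $\sum_{a\in\mathcal D}\ln(1+y(a)/2)\ge14$. The function $y$ depends only on the samples from $\Omega_B$ and $\Omega_C$.

In a null world, $\sum_aw(a)y(a)\le4\sum_{b\in\mathcal D}|f(b)-f_0|$ whenever the conditions hold. By (6), the right side exceeds 24 with probability at most 1/6. When it does not, (3) bounds the conditional rejection probability by $e^{12-14}<1/6$. So the test is valid.

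In $W_\chi$ with $N=n$, the conditions hold and $\bar\chi^2\le1/2$ with probability tending to one. Then, for large $n$,

$$\sum wy=n\epsilon(1-\bar\chi^2)\ge50,\qquad\sum wy^2\le n(\epsilon^2+1/n_B)\le3 .$$

The test statistic is at least $\sum_{a\in\mathcal D}(y/2-y^2/4)$. This sum has conditional mean at least 24 and variance at most 3. By Chebyshev's inequality, the test rejects with probability at least $0.97-o(1)$. Each hypothesis is therefore refutable at size $n$.

*Step 3: no single test works at size $N=o(n^{4/3})$.* Draw $\chi$ uniformly. Condition on $n_A$ and on the samples from $\Omega_B$ and $\Omega_C$. The sampled addresses are distinct, so the columns of $R$ are independent under the mixture. Relative to $W_0$, the likelihood ratio of one column has second moment

$$\tfrac12\big[(1+\epsilon^2)^{n_A}+(1-\epsilon^2)^{n_A}\big]\le\exp(n_A^2\epsilon^4/2).$$

Since $n_Bn_A^2\epsilon^4=O_P(N^3/n^4)$, the total variation between the mixture and $P_{W_0}$ tends to zero. Every sound gain function thus rejects with probability at most $1/3+o(1)$ at some balanced $W_\chi$. Taking $N=Ln$ for any constant $L\ge1$ contradicts Definition 2. ∎

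## Conclusions

The amount of relational data needed to establish an edge depends on the population, and penalties based on sample sizes cannot track it. The cost of repairing subsamples does track it, up to a constant factor, under independent sampling from finite populations of unknown size. This holds for all hypotheses about simple lists, and for all linear comparisons with distinct groundings. Theorem 4 shows that these restrictions cannot simply be dropped.

Our constants are large, and finding repairs may be expensive. It remains open which schemas admit instance-optimal gain functions that run in polynomial time.

## References

Acharya, J.; Das, H.; Jafarpour, A.; Orlitsky, A.; and Pan, S. 2011. Competitive closeness testing. In *COLT*.

Bhattacharya, B. B.; Das, S.; and Mukherjee, S. 2022. Motif estimation via subgraph sampling: The fourth-moment phenomenon. *Annals of Statistics* 50(2).

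Blum, A., and Kalai, A. 1999. Universal portfolios with and without transaction costs. *Machine Learning* 35.

Bonami, A. 1970. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier* 20(2).

Chiang, H. D.; Matsushita, Y.; and Otsu, T. 2021. Multiway empirical likelihood. arXiv:2108.04852.

Chickering, D. M., and Meek, C. 2002. Finding optimal Bayesian networks. In *UAI*.

Chung, F. R. K.; Graham, R. L.; Frankl, P.; and Shearer, J. B. 1986. Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory A* 43.

Donoho, D. L., and Liu, R. C. 1991. Geometrizing rates of convergence, II. *Annals of Statistics* 19(2).

Fagin, R.; Lotem, A.; and Naor, M. 2003. Optimal aggregation algorithms for middleware. *Journal of Computer and System Sciences* 66(4).

Feige, U. 2006. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM Journal on Computing* 35(4).

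Frank, O. 1977. Estimation of graph totals. *Scandinavian Journal of Statistics* 4(2).

Halpern, J. Y. 1990. An analysis of first-order logics of probability. *Artificial Intelligence* 46(3).

Honda, J., and Takemura, A. 2010. An asymptotically optimal bandit algorithm for bounded support models. In *COLT*.

Jensen, D., and Neville, J. 2002. Linkage and autocorrelation cause feature selection bias in relational learning. In *ICML*.

Keevash, P.; Lifshitz, N.; Long, E.; and Minzer, D. 2019. Hypercontractivity for global functions and sharp thresholds. arXiv:1906.05568.

Klusowski, J. M., and Wu, Y. 2018. Counting motifs with graph sampling. In *COLT*.

Kuchibhotla, A. K.; Balakrishnan, S.; and Wasserman, L. 2024. The HulC: Confidence regions from convex hulls. *Journal of the Royal Statistical Society B* 86(3).

Kuželka, O.; Wang, Y.; Davis, J.; and Schockaert, S. 2018. Relational marginal problems: Theory and estimation. In *AAAI*.

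Le Cam, L. 1960. An approximation theorem for the Poisson binomial distribution. *Pacific Journal of Mathematics* 10(4).

Le Minh, T. 2026. Uniform inference for $U$-statistics of exchangeable arrays under degeneracy. arXiv:2611.11388.

Menzel, K. 2021. Bootstrap with cluster-dependence in two or more dimensions. *Econometrica* 89(5).

Owen, A. B. 2001. *Empirical Likelihood*. Chapman and Hall/CRC.

Schulte, O. 2011. A tractable pseudo-likelihood function for Bayes nets applied to relational data. In *SIAM SDM*.

Schulte, O., and Gholami, S. n.d. Consistent Bayesian network scores for multi-relational data. Simon Fraser University.

Schulte, O., and Gholami, S. 2017. Locally consistent Bayesian network scores for multi-relational data. In *IJCAI*, 2693–2700.

Spirtes, P.; Glymour, C.; and Scheines, R. 2000. *Causation, Prediction, and Search*. MIT Press, 2nd edition.
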